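# Complete pivoting has larger growth than partial pivoting on a nonvanishing fraction of Gaussian matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian elimination with complete pivoting (GECP) is expected to produce smaller entries than Gaussian elimination with partial pivoting (GEPP). Peca-Medlin asked how often the opposite happens when both are applied to the same matrix. For $n\times n$ matrices with independent standard normal entries, his experiments suggested a probability of about $e^{-n/3}$. We prove that, in exact arithmetic, this probability is bounded below by a positive constant for all $n\ge 3$. More strongly, for each fixed $T$, the probability that GECP growth exceeds $T$ times GEPP growth stays bounded away from zero as $n\to\infty$. The constants we obtain are extremely small.

## 1. Introduction and motivations

Gaussian elimination reduces a nonsingular $A\in\mathbb R^{n\times n}$ through a sequence of active blocks $S_n=A,S_{n-1},\dots,S_1$, where $S_k$ is a $k\times k$ Schur complement. GEPP pivots on an entry of largest magnitude in the first column of $S_k$, and GECP pivots on one of largest magnitude in all of $S_k$. Since the work of Wilkinson [17], the two strategies have been compared through the *growth factor*
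$$
\rho(A)=\frac{m(A)}{\|A\|_{\max}},\qquad m(A)=\max_k\|S_k\|_{\max}.
$$

In the worst case GECP is far better. The maximal GEPP growth is $2^{n-1}$, while the maximal GECP growth is $g_n^{\rm GECP}=n^{\Theta(\log n)}$. The upper bound is Wilkinson's, and the lower bound is a recent theorem of Shah and Urschel [11].

For random matrices, the experiments of Trefethen and Schreiber [15] also favor GECP. Rigorous work on Gaussian matrices has concentrated on GEPP. Huang and Tikhomirov [7] proved that its growth is polynomial with high probability, and Trefethen [14] bounded the last pivot. Urschel [16] obtained the bound $\sqrt n\,e^{C_\alpha\sqrt{\log n}}$ with probability $1-n^{-\alpha}$. Spielman and Yu [12] gave an inverse quasi-polynomial lower bound on the probability of large GEPP growth.

These results treat one strategy at a time. Peca-Medlin [10] proposed comparing the two on the same input. He gave a $3\times3$ matrix with $\rho^{\rm GECP}=2$ and $\rho^{\rm GEPP}=1$, and asked how often GEPP has the smaller growth. In $10^6$ Gaussian trials for each size, he observed frequencies of 1.4% at $n=3$ and 0.05% at $n=20$, and no occurrence at $n=50$ or $n=100$. A regression [10, Section 2.1] gave
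$$
\mathbb P(\rho^{\rm GECP}>\rho^{\rm GEPP})\approx e^{-n/3}.\tag{1.1}
$$
We know of no earlier quantitative lower bound for this probability.

We show that the decay in (1.1) stops: the probability does not tend to zero. This remains true if GECP is required to lose by any fixed factor.

### 1.1. Outline of paper

Section 1.2 fixes notation and lists the published results we use. Section 2 states the main result (Theorem 2.1) and reduces it to three propositions:

- GECP produces entries larger than $T\sqrt n$ with probability bounded below independently of $n$.
- With high probability, GEPP keeps all entries below $C_0\sqrt n$ until its last few steps.
- Those last steps can be controlled by choosing among boundedly many column orders, a choice that has no effect on GECP.

The propositions are proved in Section 3.

### 1.2. Background and notation

All arithmetic is exact. We write $A\sim\operatorname{Ginibre}(n,n)$ if $A$ has independent real $N(0,1)$ entries. For such $A$, ties and zero pivots have probability zero.

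Let $\gamma$ be standard Gaussian measure, $\gamma_E$ standard Gaussian measure on a subspace $E$, and $\varphi$ the $N(0,1)$ density. We write $|x|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\Pi_E$ for orthogonal projection onto $E$. We identify $\mathbb R^t$ with $\operatorname{span}(e_1,\dots,e_t)\subset\mathbb R^n$. The letters $C,c$ denote positive absolute constants that may change from line to line.

Marginals of log-concave functions are log-concave, and an even log-concave function is nonincreasing along rays from the origin. We also use the following results.

**(F1)** Let $\mu$ be $\gamma$ conditioned on a convex set of positive measure. Then $\mu$ is a 1-Lipschitz image of $\gamma$ [2]. Hence every 1-Lipschitz $f$ satisfies $\operatorname{Var}_\mu f\le1$ and $\mu(|f-\mathbb E_\mu f|>r)\le2e^{-r^2/2}$.

**(F2)** Let $X\in\mathbb R^k$ be log-concave with mean zero and identity covariance. For a unit vector $u$, the density of $\langle X,u\rangle$ is at most 1, and $\mathbb P(|\langle X,u\rangle|>r)\le e^{1-r}$. The density of $X$ is at least $2^{-8k}$ on $\{|x|\le1/9\}$ [9, Section 5]. Moreover, by [6],
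$$
\mathbb P\big(\big||X|-\sqrt k\big|\ge r\sqrt k\big)\le Ce^{-cr^3\sqrt k}\qquad(0\le r\le1).
$$

**(F3)** For $k\le k'$, the singular values of a $k\times k'$ Gaussian matrix lie within $\sqrt k+r$ of $\sqrt{k'}$, except with probability $2e^{-r^2/2}$ [4]. The $i$th smallest singular value $s_i$ of $A\sim\operatorname{Ginibre}(n,n)$ satisfies $\mathbb P(s_i>C_1i/\sqrt n)\le Ce^{-ci^2}$ for $i\le n/2$, with $C_1$ absolute [13]. If $V$ is Haar distributed on $\operatorname O(n)$, each fixed block of $\sqrt n\,V$ converges in law to a Gaussian matrix (see [8]).

**(F4)** The maximal GECP growth of real matrices is superpolynomial [11]. We need only that $\limsup_k g_k^{\rm GECP}/k^{3/2}=\infty$.

At step $j$ of either strategy there are $k_j=n-j+1$ active rows. Let $b_j\in\mathbb R^n$ be the original row of $A$ chosen as pivot row at that step. Let $\mathcal F_j$ be generated by $b_1,\dots,b_{j-1}$ and their row labels.

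An active row $a$ of $A$ is carried to its row of $S_{k_j}$ by an $\mathcal F_j$-measurable surjective linear map. Thus $b_j$ maximizes an $\mathcal F_j$-measurable seminorm $\|a\|_{(j)}$ over the active rows. For GEPP this seminorm is the magnitude of the first reduced entry. For GECP it is the largest magnitude of a reduced entry.

**Lemma 1.1.** *Let $A\sim\operatorname{Ginibre}(n,n)$. Given $\mathcal F_j$, the active rows of $A$ are independent with common law $\mu_j=\gamma(\,\cdot\mid\mathcal K_j)$, where*
$$
\mathcal K_j=\{a:\ \|a\|_{(s)}\le\|b_s\|_{(s)}\text{ for all }s<j\}
$$
*is symmetric and convex. In particular, the conditional law of $b_j$ is at most $k_j\mu_j$.*

*Proof.* Take independent samples from $\mu_j$, and reveal the label and value of the one maximizing $\|\cdot\|_{(j)}$. The others remain independent, each conditioned to have smaller seminorm. The claim follows by induction on $j$. ∎

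For GEPP, this description by a random polytope underlies [7], and the resulting sub-Gaussian bounds are used in [16].

## 2. Larger GECP than GEPP growth for Gaussian matrices

**Theorem 2.1.** *There is an absolute constant $C_*$ such that, for every fixed $T>0$ and $A\sim\operatorname{Ginibre}(n,n)$,*
$$
\liminf_{n\to\infty}\ \mathbb P\left(\rho^{\rm GEPP}(A)\le C_*\sqrt{\frac n{\log n}}\ \text{ and }\ \rho^{\rm GECP}(A)\ge T\sqrt{\frac n{\log n}}\right)>0.
$$

**Corollary 2.2.** *For $A\sim\operatorname{Ginibre}(n,n)$ and every fixed $T>0$,*
$$
\liminf_{n\to\infty}\mathbb P\big(\rho^{\rm GECP}(A)>T\rho^{\rm GEPP}(A)\big)>0.
$$
*Moreover, $\inf_{n\ge3}\mathbb P\big(\rho^{\rm GECP}(A)>\rho^{\rm GEPP}(A)\big)>0$.*

From now on $A\sim\operatorname{Ginibre}(n,n)$.

### 2.1. Growth for each strategy separately

**Proposition 2.3.** *For every $T>0$, $\ \liminf_n\mathbb P\big(m^{\rm GECP}(A)>T\sqrt n\big)>0$.*

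The proof shows that, for fixed $k$, the block $S_k/\sqrt n$ has a probability bounded below of being either large or close to a prescribed small matrix. Spielman and Yu [12] also create growth in the last few steps, by following the covariance of the Gaussian *columns* under GEPP. Under GECP the columns are not conditionally Gaussian, so we follow the covariance of the log-concave *rows*. The selection of the pivot row biases this covariance in two ways, and the two biases cancel to leading order.

**Proposition 2.4.** *There is an absolute constant $C_0$ such that, under GEPP, for all $n\ge K\ge1$,*
$$
\mathbb P\Big(\max_{k\ge K}\|S_k\|_{\max}>C_0\sqrt n\Big)\le C/K.
$$

The bound in [16] has a much smaller failure probability, but its unbounded factor $e^{C\sqrt{\log n}}$ prevents its use here.

### 2.2. Growth for both strategies on the same matrix

These two propositions do not yet give the theorem. The event in Proposition 2.3 is rare, so $K$ must be large in terms of $T$. The last $K$ steps of GEPP could then multiply the entries by nearly $2^K$. The next result removes this loss, since its threshold does not depend on the failure probability.

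**Proposition 2.5.** *There is an absolute constant $C_*$ with the following property. For every $\delta>0$ there is an $M$ such that, for all large $n$, some deterministic permutation matrices $P_1,\dots,P_M$ satisfy*
$$
\mathbb P\Big(\min_{r\le M}m^{\rm GEPP}(AP_r)\le C_*\sqrt n\Big)\ge1-\delta.
$$

*Proof of Theorem 2.1.* By Proposition 2.3, there is a $\delta>0$ such that $\mathbb P(m^{\rm GECP}(A)>3T\sqrt n)\ge2\delta$ for all large $n$. Apply Proposition 2.5 with this $\delta$. Almost surely $m^{\rm GECP}(AP_r)=m^{\rm GECP}(A)$ for every $r$. Hence some deterministic $r\le M$ satisfies
$$
\mathbb P\big(m^{\rm GEPP}(AP_r)\le C_*\sqrt n,\ \ m^{\rm GECP}(AP_r)>3T\sqrt n\big)\ge\delta/M.
$$
The matrix $AP_r$ has the same law as $A$. Finally, $\sqrt{\log n}\le\|A\|_{\max}\le3\sqrt{\log n}$ with probability tending to 1. ∎

*Proof of Corollary 2.2.* The first claim is immediate. For the second, it remains to show that the probability is positive for each fixed $n\ge3$. Consider the following variant of the example in [10]:
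$$
\begin{bmatrix}6&0&5\\5&11&10\\5&-10&10\end{bmatrix}\oplus I_{n-3}.
$$
GEPP meets no ties, and $m^{\rm GEPP}=245/22<12$. GECP has the unique first pivot 11, which produces the entry $210/11>19$. Both inequalities persist in a neighborhood of this matrix. ∎

**Remark 2.6.** Our lower bounds are far too small to be seen in $10^6$ trials. They are consistent with the data in [10], but rule out (1.1) as an asymptotic law. We do not show that the probability converges. We also do not treat Haar orthogonal matrices, for which Lemma 1.1 is unavailable.

## 3. Proofs of results in Section 2

### 3.1. The last steps of GECP

In this subsection we use GECP and write $\mathcal F^{(k)}=\mathcal F_{n-k+1}$. By Lemma 1.1, given $\mathcal F^{(k)}$, the rows of $S_k$ are independent with a common even log-concave density. Let $\Sigma_k$ be their covariance matrix, indexed by the original labels of the active columns. Put $w_{k,\ell}=(\Sigma_k^{-1})_{\ell\ell}$, so that $w_{n,\ell}=1$.

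**Lemma 3.1.** *There is an absolute $K_1$ such that, for $n\ge k\ge K_1$,*
$$
\mathbb P\big(\max_\ell w_{k,\ell}\le2k/n\big)\ge1/2.
$$

*Proof.* *One step.* Let $k$ be large and condition on $\mathcal F^{(k)}$. Applying $\Sigma_k^{-1/2}$ to the rows of $S_k$ gives independent vectors $X_1,\dots,X_k$ as in (F2). Let $X_0$ be one more independent copy. The pivot row corresponds to the vector $\xi\in\{X_1,\dots,X_k\}$ that maximizes $\|x\|_*=\|\Sigma_k^{1/2}x\|_\infty$. Define
$$
p=\mathbb P\big(\|X_0\|_*>\|\xi\|_*\mid\xi\big),\qquad
\Theta=\mathbb E\big[X_0X_0^T\,\mathbf 1\{\|X_0\|_*>\|\xi\|_*\}\mid\xi\big].
$$
Given $\xi$, the other $k-1$ vectors have covariance $\Gamma=(I-\Theta)/(1-p)$.

Let $\Psi:\mathbb R^k\to\mathbb R^{k-1}$ be multiplication by $\Sigma_k^{1/2}$ followed by the elimination step. Then $\Sigma_{k-1}=\Psi\Gamma\Psi^T$ and $\Psi\xi=0$. For an active column $\ell$, set
$$
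u=\frac{\Sigma_k^{-1/2}e_\ell}{\sqrt{w_{k,\ell}}},\qquad y=u-\frac{\langle u,\xi\rangle}{|\xi|^2}\,\xi .
$$
Here $|u|=1$. If $\ell$ is not the pivot column, then $\Psi y=e_\ell/\sqrt{w_{k,\ell}}$. Since $\Gamma^{1/2}\Psi^T(\Psi\Gamma\Psi^T)^{-1}\Psi\Gamma^{1/2}$ is an orthogonal projection,
$$
\frac{w_{k-1,\ell}}{w_{k,\ell}}\le y^T\Gamma^{-1}y=(1-p)\,y^T(I-\Theta)^{-1}y.\tag{3.1}
$$

Let $\mathcal H_k$ be the event that
$$
p\le\frac{\log^2k}{k},\qquad\big||\xi|-\sqrt k\big|\le k^{3/8},\qquad|\langle u,\xi\rangle|\le\log^2k\ \text{ for every active }\ell.
$$
The variable $p$ is a minimum of $k$ independent uniform variables. Together with (F2) and a union bound, this gives $\mathbb P(\mathcal H_k^c)\le Ck^{-10}$.

For a unit vector $v$, split $v^T\Theta v$ according to whether $|\langle v,X_0\rangle|\le\log^2k$. By (F2), on $\mathcal H_k$ we obtain $\|\Theta\|\le2k^{-1}\log^6k$. On this event also $|y-u|\le2k^{-1/2}\log^2k$. Therefore
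$$
y^T(I-\Theta)^{-1}y\le|y|^2+u^T\Theta u+2\|\Theta\|\,|y-u|+2\|\Theta\|^2
\le1-\frac{\langle u,\xi\rangle^2}k+u^T\Theta u+Ck^{-10/9}.
$$
By (3.1), on $\mathcal H_k$ each surviving column satisfies
$$
\log\frac{w_{k-1,\ell}}{w_{k,\ell}}\le Y_{k,\ell}+Ck^{-10/9},\qquad
Y_{k,\ell}:=u^T\Theta u-\frac{\langle u,\xi\rangle^2}k-p.\tag{3.2}
$$
Note that $Y_{k,\ell}$ is defined whether or not $\ell$ survives the step.

The first term of $Y_{k,\ell}$ is offset in expectation by the second:
$$
\begin{aligned}
\mathbb E\,u^T\Theta u&=\mathbb E\Big[\langle u,X_0\rangle^2\,\mathbf 1\big\{\|X_0\|_*>\max_{1\le i\le k}\|X_i\|_*\big\}\Big]\\
&\le\mathbb E\Big[\langle u,X_0\rangle^2\,\mathbf 1\big\{\|X_0\|_*>\max_{1\le i\le k-1}\|X_i\|_*\big\}\Big]
=\frac1k\,\mathbb E\langle u,\xi\rangle^2 .
\end{aligned}
$$
Thus $\mathbb EY_{k,\ell}\le-\mathbb Ep=-1/(k+1)$. We also have $\mathbb EY_{k,\ell}^2\le C$, because $u^T\Theta u\le1$ and $\mathbb E\langle u,\xi\rangle^4\le Ck$. By Cauchy–Schwarz and the definition of $\mathcal H_k$,
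$$
\mathbb E\big[Y_{k,\ell}\mathbf 1_{\mathcal H_k}\mid\mathcal F^{(k)}\big]\le-\frac1{k+1}+Ck^{-5},\qquad
|Y_{k,\ell}\mathbf 1_{\mathcal H_k}|\le\frac{4\log^6k}k.\tag{3.3}
$$

*Many steps.* Let $\kappa<n$ be large and put $\kappa'=\min(2\kappa,n)$. Condition on $\mathcal F^{(\kappa')}$ and fix a column $\ell$ of $S_{\kappa'}$. Center the variables $Y_{i,\ell}\mathbf 1_{\mathcal H_i}$, for $i=\kappa',\dots,\kappa+1$, by their conditional means, and replace them by zero once $\ell$ is inactive. They form a martingale difference sequence. By Azuma's inequality, their sum exceeds $\kappa^{-1/4}$ with probability at most $\exp(-c\sqrt\kappa/\log^{12}\kappa)$.

Take a union bound over the at most $2\kappa$ columns and over the events $\mathcal H_i^c$. By (3.2) and (3.3), except with probability $C/\kappa$,
$$
\log\max_\ell w_{\kappa,\ell}\le\log\max_\ell w_{\kappa',\ell}-\sum_{i=\kappa+1}^{\kappa'}\frac1{i+1}+C\kappa^{-1/9}.
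$$
Now sum over $\kappa=k,2k,4k,\dots$ below $n$. Except with probability $C/k$,
$$
\max_\ell w_{k,\ell}\le\frac{k+2}{n+2}\exp(Ck^{-1/9}).
$$
This proves the lemma for large $K_1$. ∎

*Proof of Proposition 2.3.* By (F4), fix $k\ge K_1$ and a completely pivoted $k\times k$ matrix $B$ with $\|B\|_{\max}=1$ and growth greater than $26Tk^{3/2}$.

We remove ties by diagonal scaling (cf. [5]). Let $D=\operatorname{diag}(1,\theta,\dots,\theta^{k-1})$ with $\theta<1$ close to 1. The active blocks of $DBD$ are the correspondingly scaled blocks of $B$, so every pivot is strictly largest. By continuity, there is a nonempty open set $\mathcal U$ of $k\times k$ matrices on which $\|\cdot\|_{\max}<2$ and $m^{\rm GECP}>26Tk^{3/2}$.

Condition on $\mathcal F^{(k)}$, and assume the event of Lemma 3.1. Then $\|\Sigma_k^{-1}\|\le\operatorname{tr}\Sigma_k^{-1}\le2k^2/n$. There are two cases.

If some diagonal entry of $\Sigma_k$ exceeds $16T^2n$, then (F2) gives $\|S_k\|_{\max}>T\sqrt n$ with conditional probability at least $1/2$.

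Otherwise $\det\Sigma_k\le(16T^2n)^k$. Put $\sigma=\sqrt n/(26k^{3/2})$. Every row $x$ of a matrix in $\sigma\mathcal U$ satisfies
$$
|\Sigma_k^{-1/2}x|\le\sqrt{2k^2/n}\cdot2\sigma\sqrt k\le1/9.
$$
By (F2) and the independence of the rows,
$$
\mathbb P\big(S_k\in\sigma\mathcal U\mid\mathcal F^{(k)}\big)\ge\Big(\frac{2^{-8}\sigma}{4T\sqrt n}\Big)^{k^2}\operatorname{vol}(\mathcal U).
$$
The right side is positive and does not depend on $n$. On this event $m^{\rm GECP}(A)\ge m^{\rm GECP}(S_k)>T\sqrt n$. ∎

### 3.2. GEPP before its last steps

We now use GEPP. By enlarging $C$ in Proposition 2.4, we may assume that $K$ exceeds any prescribed absolute constant. Only steps $j$ with $k_j\ge K$ are considered.

Let $u_j\in\mathbb R^j$ be the unit vector orthogonal to $b_1,\dots,b_{j-1}$ with positive $j$th coordinate. The first reduced entry of a row $a$ is a fixed multiple of $\langle a,u_j\rangle$. So, with $\alpha_j=|\langle b_j,u_j\rangle|$,
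$$
\mathcal K_j=\{a:\ |\langle a,u_s\rangle|\le\alpha_s\text{ for all }s<j\}.
$$
Put $q_j=\log k_j$ and $\omega_j=\sqrt{2q_j}$, and fix the absolute constants
$$
L=2e^{112},\qquad\beta=\frac1{108(L+1)\log(L+2)},\qquad\tau=\frac\beta{16}.
$$
Set $\varepsilon_j=k_j^{-\tau^2/4}$. Let $\mathcal G_j\in\mathcal F_j$ be the event that
$$
\alpha_s\ge(1-\tau)\omega_s\quad\text{for all }s<j,\tag{3.4}
$$
$$
|\langle u_s,u_t\rangle|\le\Big(2+\frac{t-s}{q_t}\Big)^{-\beta}\quad\text{for all }s<t\le j.\tag{3.5}
$$
On $\mathcal G_j$, the slabs defining $\mathcal K_j$ are wide and their normals are well separated. We first show that this makes the next pivot row nearly Gaussian in each direction orthogonal to $u_j$. We then show that this property maintains (3.4) and (3.5).

**Lemma 3.2.** *Condition on $\mathcal F_j$ and assume $\mathcal G_j$. Let $x$ be a unit vector orthogonal to $u_j$.*

1. *Both $\mathbb E_{\mu_j}\langle a,u_j\rangle^2$ and $\mathbb E_{\mu_j}\langle a,x\rangle^2$ are at least $1-\varepsilon_j$.*
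2. *$\mathbb P(\alpha_j<(1-\tau)\omega_j)\le\exp(-k_j^\tau)$.*
3. *The pair $(\langle b_j,u_j\rangle,\langle b_j,x\rangle)$ has density at most $(1+\varepsilon_j)f(y)\varphi(\eta)$ at $(y,\eta)$, for some probability density $f$.*
4. *$\mathbb P(|\langle b_j,v\rangle|\ge|v|)\ge1/7$ for every vector $v$.*

*Proof.* Write $k=k_j$, $\epsilon=k^{-\tau^2/2}$ and $E=\operatorname{span}(u_j,x)$. With respect to $\gamma_E$, the marginal of $\mu_j$ on $E$ has density
$$
h(z)=\gamma_{E^\perp}\{a:\ z+a\in\mathcal K_j\}\big/\gamma(\mathcal K_j).
$$
This function is even and log-concave, so $h\le h(0)$ and $h(0)\ge1$. Consider the box
$$
\mathcal B=\{yu_j+\eta x:\ |y|\le(1+\tau)\omega_j,\ |\eta|\le\tau\omega_j\}.
$$
We claim that
$$
h\le1+C\epsilon\ \text{ on }E,\qquad h\ge1-C\epsilon\ \text{ on }\mathcal B.\tag{3.6}
$$

Fix $z\in\mathcal B$ and let $\theta_s=|\langle z,u_s\rangle|$ for $s<j$. By (3.5) and $2^{-\beta}\le1-8\tau$,
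$$
\theta_s\le\big((1+\tau)2^{-\beta}+\tau\big)\omega_j\le(1-2\tau)\omega_s.
$$
Thus $\alpha_s-\theta_s\ge\tau\omega_s\ge1$.

Let $\nu$ be $\gamma_{E^\perp}$ conditioned on $\mathcal K_j\cap E^\perp$. Under $\nu$, the variable $\langle a,u_s\rangle$ is either identically zero or has density $\sigma^{-1}\varphi(y/\sigma)H(y)$, where $0<\sigma\le1$ and $H$ is even and log-concave. Integrating over $[-1,1]$ shows $H(1)\le2$. Hence this density is at most $2\varphi(y)$ for $|y|\ge1$.

If $|\langle a,u_s\rangle|\le\alpha_s-\theta_s$ for all $s$, then $z+a\in\mathcal K_j$. A union bound therefore gives
$$
1-\frac{h(z)}{h(0)}\le4\sum_{s<j}\theta_s\,\varphi(\alpha_s-\theta_s).\tag{3.7}
$$

Group the indices $s$ by the condition $k_s\in[\kappa,2\kappa)$, where $\kappa=k,2k,4k,\dots$, and put $\bar q=\log(2\kappa)$. For any set $I$ of $N$ indices in one group, (3.5) gives
$$
\sum_{s\in I}\theta_s\le|z|\Big(\sum_{s,t\in I}|\langle u_s,u_t\rangle|\Big)^{1/2}
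\le2\omega_j\Big(N+2N\sum_{d=1}^N(\bar q/d)^\beta\Big)^{1/2}
\le C\sqrt{\bar q}\,N\Big(\frac{\bar q}N\Big)^{\beta/2}.\tag{3.8}
$$
It follows that at most $C\bar q$ indices in the group have $\theta_s>\tau\omega_s$. Each of these contributes at most $\omega_s\varphi(\tau\omega_s)\le\sqrt{2\bar q}\,\kappa^{-\tau^2}$ to the sum in (3.7).

Every other index in the group has $\varphi(\alpha_s-\theta_s)\le\varphi((1-2\tau)\omega_s)\le\kappa^{4\tau-1}$. By (3.8), these indices contribute at most $C\bar q\,\kappa^{4\tau-\beta/2}=C\bar q\,\kappa^{-4\tau}$ in total.

Summing over $\kappa$ yields $h(z)\ge(1-C\epsilon)h(0)$. Since $\int h\,d\gamma_E=1$ and $\gamma_E(\mathcal B)\ge1-2k^{-\tau^2}$, this proves (3.6).

Part 1 follows by integrating (3.6) over $\mathcal B$. The same lower bound shows
$$
\mu_j\big(|\langle a,u_j\rangle|\ge(1-\tau)\omega_j\big)\ge c\,\omega_j^{-1}k^{-(1-\tau)^2}\ge k^{\tau-1}.
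$$
Since $\alpha_j$ is a maximum over $k$ independent rows, part 2 follows.

For part 3, let $F$ be the distribution function of $|\langle a,u_j\rangle|$ under $\mu_j$, and put $f_0(y)=kF(|y|)^{k-1}\varphi(y)$. The density in question is $f_0(y)\,h(yu_j+\eta x)\,\varphi(\eta)$. Its integral over $\mathcal B$ is at most 1, so the integral of $f_0$ over $|y|\le(1+\tau)\omega_j$ is at most $1+C\epsilon$. The rest of the integral of $f_0$ is at most $k^{1-(1+\tau)^2}\le\epsilon$. Normalize $f_0$ and apply the upper bound in (3.6).

For part 4, we may assume $|v|=1$ and choose $x$ so that $v=v_1u_j+v_2x$ with $v_2\ge0$. If $|y|\ge1$ and $\eta\operatorname{sgn}(v_1y)\ge1$, where $\operatorname{sgn}0=1$, then $|v_1y+v_2\eta|\ge1$. By parts 2 and 3, these conditions fail with probability at most $\exp(-k^\tau)+0.842(1+\varepsilon_j)\le6/7$. ∎

For $j\le t$, define
$$
\mathcal N_{j,t}=\{x\in\mathbb R^t:\ x\perp b_1,\dots,b_{j-1}\},\qquad D_{j,t}=|\Pi_{\mathcal N_{j,t}}b_j|.
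$$
The space $\mathcal N_{j,t}$ is $\mathcal F_j$-measurable, has dimension $t-j+1$, and contains $u_j$. Let $\mathcal D$ be the event that
$$
\big|D_{j,t}-\mathbb E_{\mu_j}|\Pi_{\mathcal N_{j,t}}a|\big|\le5\sqrt{q_j}\quad\text{for all }j\le t\text{ with }k_t\ge K.
$$
By Lemma 1.1 and (F1), $\mathbb P(\mathcal D^c)\le\sum_{k\ge K}2k^{2-25/2}\le C/K$.

Let $d=t-j\ge1$. By (F1) and $q_j\le q_t+d$, on $\mathcal D$ we have
$$
D_{j,t}^2\le2(d+1)+50q_j\le54(d+q_t).\tag{3.9}
$$
Next, apply Lemma 3.2(1) to an orthonormal basis of $\mathcal N_{j,t-1}$ containing $u_j$. Together with (F1), this shows that on $\mathcal G_j$ the square of $\mathbb E_{\mu_j}|\Pi_{\mathcal N_{j,t-1}}a|$ lies in $[(1-\varepsilon_j)d-1,\ d]$. Hence, on $\mathcal D\cap\mathcal G_j$,
$$
D_{j,t-1}^2\ge(1-\varepsilon_j)d-11\sqrt{dq_j}.\tag{3.10}
$$

We will twice use the following identity, valid for $x$ in a subspace $\mathcal N$ with $\Pi_{\mathcal N}b\ne0$:
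$$
|\Pi_{\mathcal N\cap b^\perp}x|^2=|x|^2-\frac{\langle b,x\rangle^2}{|\Pi_{\mathcal N}b|^2}.\tag{3.11}
$$

**Lemma 3.3.** *With probability at least $1-C/K$, the event $\mathcal G_t$ holds for every $t$ with $k_t\ge K$.*

*Proof.* Fix $s<t$, and write $d=t-s$ and $q=q_t$. For $s\le j\le t$, let $x_j=\Pi_{\mathcal N_{j,t}}u_s$. Then $x_s=u_s$ and $|x_t|=|\langle u_s,u_t\rangle|$. Let $\chi_j$ be the indicator that either $\mathcal G_j$ fails or $|\langle b_j,x_j\rangle|\ge|x_j|$. Put
$$
W_{s,t}=\sum_{j=s}^{t-1}\frac{\chi_j}{t-j+q},\qquad
\Lambda_{s,t}=\sum_{i=1}^d\frac1{i+q}\ge\log\frac d{2q}.
$$
By Lemma 3.2(4), $\mathbb E[e^{-\vartheta\chi_j}\mid\mathcal F_j]\le e^{-\vartheta/14}$ for $0\le\vartheta\le1$. Thus $\mathbb Ee^{-qW_{s,t}}\le e^{-q\Lambda_{s,t}/14}$, and
$$
\mathbb P(W_{s,t}\le\Lambda_{s,t}/28)\le(2q/d)^{q/28}.
$$
For fixed $t$, the sum of these bounds over $d\ge Lq$ is at most
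$$
(2/L)^{q/28-2}\sum_{d\ge Lq}(2q/d)^2\le Cq\,k_t^{-4}.
$$

Using also Lemma 3.2(2), we conclude that the following hold simultaneously with probability at least $1-C/K$:

- the event $\mathcal D$ occurs;
- $W_{s,t}>\Lambda_{s,t}/28$ whenever $t-s\ge Lq_t$;
- $\alpha_j\ge(1-\tau)\omega_j$ whenever $\mathcal G_j$ occurs.

Assume all three. We prove $\mathcal G_t$ by induction, the case $t=1$ being vacuous. If $\mathcal G_{t-1}$ holds, then (3.4) holds for all $s<t$. It remains to check (3.5) for the pairs $(s,t)$.

If $d<Lq$, use only the first projection. By (3.9), (3.11) and $\alpha_s^2\ge q$,
$$
-\log|x_t|\ge-\log|x_{s+1}|\ge\frac{\alpha_s^2}{108(d+q)}\ge\frac1{108(L+1)}\ge\beta\log\Big(2+\frac dq\Big).
$$
If $d\ge Lq$, use all the projections. Since $\mathcal G_j$ holds for $j<t$, (3.9) and (3.11) give
$$
-\log|x_t|\ge\frac{W_{s,t}}{108}\ge\frac1{3024}\log\frac d{2q}\ge\beta\log\Big(2+\frac dq\Big).
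$$
This completes the induction. ∎

*Proof of Proposition 2.4.* Fix a step $t$ and a column $\ell\ge t$, and write $k=k_t$ and $q=q_t$. The entry of $S_k$ in column $\ell$ arising from an active row $a$ is $\langle a,v\rangle$, where $v\in e_\ell+\mathbb R^{t-1}$ is orthogonal to $b_1,\dots,b_{t-1}$. We show that $|v|^2\le Cn/q$ with high probability.

Let $\mathcal N_j'$ be the space of vectors in $\mathbb R^{t-1}\oplus\mathbb Re_\ell$ orthogonal to $b_1,\dots,b_{j-1}$, and let $x_j=\Pi_{\mathcal N_j'}e_\ell$. Then $|x_1|=1$ and $|x_t|=1/|v|$. For $j<t$, the space $\mathcal N_j'$ is the orthogonal sum of $\mathcal N_{j,t-1}$ and $\mathbb Rx_j$. In particular $x_j\perp u_j$. With $\eta_j=\langle b_j,x_j\rangle/|x_j|$, identity (3.11) gives
$$
|v|^2=\prod_{j<t}\Big(1+\frac{\eta_j^2}{D_{j,t-1}^2}\Big).\tag{3.12}
$$

Writing $d=t-j$, define the deterministic numbers
$$
\Delta_j=\max\big\{q,\ (1-\varepsilon_j)d-11\sqrt{dq_j}\big\}.
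$$
On $\mathcal D\cap\mathcal G_t$ we have $D_{j,t-1}^2\ge\Delta_j$, by (3.10) and $D_{j,t-1}\ge\alpha_j$. Moreover,
$$
\sum_{j<t}\frac{1+\varepsilon_j}{\Delta_j}\le\log\frac nq+C,\qquad\sum_{j<t}\frac1{\Delta_j^2}\le\frac Cq.\tag{3.13}
$$
To verify this, take a large absolute constant $C'$. The terms with $d\le C'q$ contribute at most $2C'$ and $C'/q$, respectively. For $d>C'q$, use $q_j\le q+\log(1+d)$ and $\varepsilon_j\le d^{-\tau^2/4}$. These give $\Delta_j\ge d/2$ and
$$
\frac{1+\varepsilon_j}{\Delta_j}\le\frac1d+\frac Cd\left(d^{-\tau^2/4}+\sqrt{\frac{q+\log(1+d)}d}\right).
$$
Summing over $C'q<d\le n$ proves (3.13).

Put $Z=\sum_{j<t}\mathbf 1_{\mathcal G_j}\eta_j^2/\Delta_j$ and $\vartheta_j=q/(4\Delta_j)\le1/4$. On $\mathcal G_j$, Lemma 3.2(3) gives
$$
\mathbb E\big[e^{\vartheta_j\eta_j^2}-1\mid\mathcal F_j\big]\le(1+\varepsilon_j)\big((1-2\vartheta_j)^{-1/2}-1\big)\le(1+\varepsilon_j)\vartheta_j+8\vartheta_j^2.
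$$
By (3.13), $\log\mathbb Ee^{qZ/4}\le\frac q4\big(\log(n/q)+C\big)$. Markov's inequality then gives $Z\le\log(n/q)+C+20$ except with probability $k^{-5}$. Outside this exceptional event, (3.12) shows that $|v|^2\le e^Z\le Cn/q$ on $\mathcal D\cap\mathcal G_t$.

Finally, $v$ is $\mathcal F_t$-measurable. By (F1), each active row satisfies $|\langle a,v\rangle|\le5\sqrt q\,|v|$ except with probability $2k^{-25/2}$. Summed over all rows, columns and $k\ge K$, these exceptional probabilities total at most $C/K$. Lemma 3.3 and the bound on $\mathbb P(\mathcal D^c)$ finish the proof. ∎

### 3.3. Choosing the column order

We move to the end some columns on which the bottom right singular vectors are unusually large. This is the principle behind Chan's rank-revealing QR factorization [3].

Fix a large $K$. Let $P_r$ be the permutation matrix for which the columns of $AP_r$, read from right to left, are columns $(r-1)K+1,(r-1)K+2,\dots$ of $A$, with indices taken modulo $n$. For an upper triangular $R$, let $R_k$ denote its trailing $k\times k$ block. All QR factorizations have positive diagonal in $R$.

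**Lemma 3.4.** *There is an $M=M(K)$ such that, for all large $n$, one can choose $r\le M$ as a function of $A^TA$ with the following property. If $AP_r=QR$, then with probability at least $1-C/K$,*
$$
\|R_K\|\le2^{-K}\qquad\text{and}\qquad\|R_k\|\le C\sqrt k\quad\text{for all }k\ge K.
$$

*Proof.* Let the columns of $V$ be the right singular vectors of $A$, ordered by increasing singular value and given independent random signs. Then $V$ is Haar distributed. Let $J_k^r$ be the set of labels of the last $k$ columns of $AP_r$.

The matrix $R_k^{-1}R_k^{-T}$ is the principal submatrix of $(A^TA)^{-1}=V\operatorname{diag}(s_i^{-2})V^T$ on $J_k^r$. Keeping only the singular vectors indexed by a set $I$ with $|I|\ge k$ gives
$$
\|R_k\|\le\frac{s_{\max I}}{\sigma_{\min}(V_{J_k^r,I})},\tag{3.14}
$$
where $\sigma_{\min}$ is the smallest of the $k$ singular values of the block.

A $K\times K$ Gaussian matrix has $\sigma_{\min}>C_1K2^K$ with some probability $\pi_K>0$. Choose $M$ with $(1-\pi_K)^M\le1/K$. Then choose $N\ge K$ with $2M\sum_{k>N}e^{-k/2}\le1/K$. Let $r\le M$ be the first index such that
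$$
\sigma_{\min}\big(\sqrt n\,V_{J_K^r,\{1,\dots,K\}}\big)>C_1K2^K,
$$
and let $r=1$ if there is none. This choice does not depend on the random signs, so it is a function of $A^TA$.

The sets $J_K^1,\dots,J_K^M$ are disjoint. By the Gaussian limit in (F3), a suitable index exists with limiting probability at least $1-1/K$. Also by (F3), $s_i\le C_1i/\sqrt n$ for all $K\le i\le10N$, except with probability $C/K$. On these two events, (3.14) gives $\|R_K\|\le2^{-K}$.

For $K\le k\le N$, take $I=\{K+1,\dots,K+9k\}$. Only a fixed finite block of $V$ is involved, and $r$ depends only on its first $K$ columns. Hence $\sqrt n\,V_{J_k^r,I}$ converges in law to a $k\times9k$ Gaussian matrix. Its smallest singular value is at least $\sqrt k$, except with limiting probability at most $2e^{-k/2}$. Then (3.14) gives $\|R_k\|\le10C_1\sqrt k$.

For $k>N$, treat each of the $M$ deterministic orders separately. For each one, $R_k$ has the singular values of a $k\times k$ Gaussian matrix, so $\|R_k\|\le3\sqrt k$ except with probability $2e^{-k/2}$. By the choice of $N$, these failures total at most $1/K$. ∎

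*Proof of Proposition 2.5.* GEPP selects the same rows for $QR$ as for $Q$, and
$$
S_k(QR)=S_k(Q)R_k\tag{3.15}
$$
(cf. [1, 10, 16]). Let $\lambda_k(Q)$ be the largest Euclidean norm of a row of $S_k(Q)$. We claim that, for Haar distributed $Q$,
$$
\mathbb P\big(\lambda_k(Q)>C_0\sqrt{n/\log k}\ \text{ for some }k\ge K\big)\le C/K.\tag{3.16}
$$

To prove this, realize $Q$ as the orthogonal factor of $A$ itself. The first $n-k$ GEPP steps act through a $k\times n$ matrix $G$, determined by the first $n-k$ columns of $A$, with
$$
GA=[\,0\ \ S_k(A)\,],\qquad GQ=[\,0\ \ S_k(Q)\,].
$$
So $\lambda_k(Q)$ is the largest row norm of $G$. Given the first $n-k$ columns, some row of $S_k(A)$ therefore consists of $k$ independent $N(0,\lambda_k^2)$ variables. With probability at least $1/2$, one of them exceeds $\lambda_k\sqrt{\log k}$ in magnitude.

The event that $k$ is the largest index satisfying the inequality in (3.16) is determined by the first $n-k$ columns. Summing over $k$ shows that the probability in (3.16) is at most twice the probability in Proposition 2.4. This proves the claim.

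Now take $r$ from Lemma 3.4 and write $AP_r=QR$. For a fixed orthogonal $O$, replacing $A$ by $OA$ preserves its law, leaves $r$ and $R$ unchanged, and replaces $Q$ by $OQ$. Thus $Q$ is Haar distributed and independent of $R$.

For $O\in\operatorname O(k)$, replacing $Q$ by $Q(I_{n-k}\oplus O)$ preserves its law and replaces $S_k(Q)$ by $S_k(Q)O$. Each row of $S_k(Q)$ therefore has a uniformly distributed direction, independent of $R$. A uniform unit vector $\theta\in\mathbb R^k$ satisfies $\mathbb P(|\theta_1|>x/\sqrt k)\le2e^{-x^2/2}$. So by (3.15), except with probability $2k^{2-9/2}$,
$$
\|S_k(AP_r)\|_{\max}\le3\sqrt{\frac{\log k}k}\ \lambda_k(Q)\,\|R_k\|.
$$

Combine this with (3.16) and Lemma 3.4. There is an absolute $C_*$ such that, for all large $n$, with probability at least $1-C/K$,
$$
\max_{k\ge K}\|S_k(AP_r)\|_{\max}\le C_*\sqrt n\qquad\text{and}\qquad\|S_K(AP_r)\|_{\max}\le2^{-K}C_*\sqrt n.
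$$
Each of the remaining $K-1$ GEPP steps at most doubles the largest entry. Hence $m^{\rm GEPP}(AP_r)\le C_*\sqrt n$. Choosing $K$ with $C/K\le\delta$ completes the proof. ∎
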